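\documentclass{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CAT}{\operatorname{CAT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\overline{B}}

\begin{document}

\title{``Lion-Man'', Fixed Points and Simple Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete lion and man game with no convexity assumption on the domain. The lion chooses his moves freely and wins by getting arbitrarily close to the man. In a complete, locally compact geodesic space, he can always win if and only if every multivalued nonexpansive mapping with closed values has a fixed point. Such a space is compact and, if semilocally simply connected, it is simply connected. Conversely, every simply connected closed smooth manifold of dimension other than four carries a geodesic metric in which the lion can always win. The same holds, up to homotopy equivalence, for every simply connected finite complex.
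\end{abstract}

{\small {\sl Keywords}: Geodesic space, lion and man game, multivalued nonexpansive mapping, fundamental group, local geodesic.}

\section{Introduction}
Rado's lion hunts the man in a disc. When the disc is replaced by another domain, one would like to know what the outcome of the hunt says about its shape. For finite graphs this is well understood. Nowakowski and Winkler \cite{NW} and Quilliot \cite{Qui} showed that one pursuer wins exactly when the graph can be dismantled by deleting dominated vertices, and the clique complex of such a graph is contractible. For geodesic spaces, L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite{LNP} found a link with fixed point theory. They considered closed, strongly convex subsets of complete, locally compact, uniquely geodesic spaces, and proved that a lion who runs along geodesics towards the man always wins if and only if the set is compact, and if and only if it has the fixed point property for continuous mappings. Related results hold under betweenness conditions \cite{Yuf1,KLN} and in Gromov hyperbolic $\CAT(0)$ spaces \cite{LNP2}. All of these impose some convexity on the domain. We ask which fixed point property and which topology correspond to the success of the lion when there is none.

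Our game is played in a geodesic space $(X,d)$, with a bound $D>0$ on the length of a jump. The lion starts at $L_0$ and the man at $M_0$. At step $i+1$, the lion jumps to a point $L_{i+1}$ of his choice with $d(L_i,L_{i+1})\le D$, and then the man jumps to a point $M_{i+1}$ with $d(M_i,M_{i+1})\le D$. The lion wins if $\inf_i d(L_{i+1},M_i)=0$. We say that {\it the lion can always win} if he has a winning strategy for every choice of $D$, $L_0$ and $M_0$. This is essentially Mohar's game \cite{Moh} with one cop and steps of constant size. It differs from the game in \cite{ABG,LNP} in that the lion's move is not prescribed, but in the setting of \cite{LNP} the two games have the same winner (see Section \ref{sec-game}).

Our first result identifies the fixed point property and gives a topological obstruction.

\begin{theorem}\label{main1}
For a complete, locally compact geodesic space $X$ the following are equivalent:
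\begin{itemize}
\item[(i)] every multivalued nonexpansive mapping of $X$ with nonempty closed values has a fixed point;
\item[(ii)] the lion can always win in $X$.
\end{itemize}
If these conditions hold, then $X$ is compact and has no nontrivial connected regular covering. In particular, if $X$ is also semilocally simply connected, then it is simply connected.
\end{theorem}

The case of graphs suggests that $X$ should even be contractible, and \cite{LNP} suggests that its continuous self-mappings should have fixed points. Both guesses are wrong. For homotopy types of finite complexes, and for closed smooth manifolds outside dimension four, the fundamental group is the only obstruction.

\begin{theorem}\label{main2}
For a closed connected smooth manifold $X$ of dimension $n\ne4$ the following are equivalent:
\begin{itemize}
\item[(i)] $X$ is simply connected;
\item[(ii)] $X$ has a geodesic metric in which the lengths of all local geodesics are bounded by one constant;
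\item[(iii)] $X$ has a geodesic metric with the fixed point property in Theorem \ref{main1};
\item[(iv)] $X$ has a geodesic metric in which the lion can always win.
\end{itemize}
Likewise, a connected finite simplicial complex is simply connected if and only if it is homotopy equivalent to a compact polyhedron satisfying any given one of (ii), (iii), (iv).
\end{theorem}

We are not aware of an earlier example of a noncontractible compact geodesic space in which one lion can always win.

Section \ref{sec-weights} contains the construction of the metrics. They are weighted polyhedral metrics, like those in the weighted region problem of Mitchell and Papadimitriou \cite{MP}, so their geodesics obey Snell's law. We choose the weights in such a way that a local geodesic which enters a slower simplex cannot return to the faster ones. The resulting spaces have no closed geodesics, in contrast with the Lyusternik--Fet theorem for Riemannian metrics. On the $2$-sphere, metrics without closed geodesics were known from Gruber's theorem on typical convex surfaces \cite{Gru}. Some choice of metric is unavoidable: Georgakopoulos \cite{Geo} found a metric on the $3$-sphere in which no finite number of pursuers wins.

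In Section \ref{sec-fpp} we turn to multivalued nonexpansive mappings. Fixed point free single-valued mappings have been used as strategies for the man in \cite{Yuf2,Bar}; see also \cite{BLW}. For finite posets, Walker \cite{Wal} showed that dismantlability is equivalent to a multivalued fixed point property, and the equivalence in Theorem \ref{main1} is a metric counterpart of his result. The main point of this section is that the distance which the man can maintain satisfies the triangle inequality.

Section \ref{sec-game} treats the game and completes both proofs. The obstruction in Theorem \ref{main1} is not obtained by simply letting the man run around a shortest noncontractible loop, since the lion may leave the loop and intercept him. We lift the game to a covering space and keep the man on the points which are not strictly dominated there. The idea of domination comes from \cite{NW,Qui}.

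\section{Local geodesics in weighted complexes}\label{sec-weights}
Our terminology follows \cite{BH,LNP}, and all metric spaces are nonempty. We write $\cB(x,r)$ for a closed ball and $\dist(x,A)$ for the distance from a point to a set. A {\it geodesic} in $(X,d)$ is an isometric embedding $\gamma:[a,b]\to X$. A {\it local geodesic} is a path $\gamma:[a,b]\to X$ whose restriction to some neighborhood in $[a,b]$ of each parameter is a geodesic. Its length is $b-a$. The space is {\it geodesic} if any two points are joined by a geodesic. By the Hopf--Rinow theorem, a geodesic space is complete and locally compact if and only if it is {\it proper}, that is, its closed balls are compact. A {\it geodesic metric} on a topological space is always required to induce the given topology.

A {\it facet} of a simplex is a nonempty face of codimension one.

\begin{definition}\label{def-gsc}
A finite simplicial complex $K$ is {\it geometrically simply connected} if there are subcomplexes $K_0\subset K_1\subset\dots\subset K_q=K$ such that $K_0$ is a vertex and each $K_j\setminus K_{j-1}$ consists of either
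\begin{itemize}
\item[(a)] a single simplex $\sigma_j$ of dimension at least $2$, or
\item[(b)] a simplex $\sigma_j$ and one of its facets (an {\it elementary expansion}).
\end{itemize}
\end{definition}

Fix such a filtration. Realize $|K|$ in a Euclidean space with its vertices at orthonormal vectors, so that all simplices are regular with edges of length $\sqrt2$. For $j\ge1$ put
\[O_j=|K_j|\setminus|K_{j-1}|,\qquad A_j=\sigma_j\cap|K_{j-1}|.\]
Then $A_j$ is the union of all the facets of $\sigma_j$ in case (a), and of all but one in case (b). In both cases $O_j=\sigma_j\setminus A_j$ is convex.

Define $w:|K|\to[1,4^q]$ by $w=1$ on $|K_0|$ and $w=4^j$ on $O_j$. For a rectifiable path $c$ in $|K|$ let $\ell(c)=\int_c w\,ds$, where $ds$ is Euclidean arc length, and set
\[d(x,y)=\inf\{\ell(c): c\text{ joins }x\text{ to }y\text{ in }|K|\}.\]
This is a length metric, and $d_0\le d\le4^qd_0$, where $d_0$ is the intrinsic Euclidean metric of the connected polyhedron $|K|$. Thus $(|K|,d)$ is compact and $d$ is a geodesic metric on $|K|$.

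Every geodesic $\gamma:[a,b]\to(|K|,d)$ satisfies $\ell(\gamma)=b-a$, and so it minimizes $\ell$. Indeed, $w$ is lower semicontinuous because the sets $|K_j|$ are closed. It is therefore an increasing limit of positive continuous functions, which makes $\ell$ lower semicontinuous under uniform convergence. Subdividing $\gamma$ finely and replacing the pieces by almost $\ell$-minimizing paths, we get paths that converge uniformly to $\gamma$ and on which $\ell$ tends to $b-a$. Hence $\ell(\gamma)\le b-a$, and the reverse inequality is clear.

Since $w$ is constant on the convex set $O_j$, it follows that any connected piece of a local geodesic which lies in $O_j$ is a Euclidean segment.

\begin{lemma}\label{lem-snell}
Let $j\ge1$ and let $\gamma$ be a local geodesic of $(|K|,d)$ contained in $|K_j|$. If both endpoints of $\gamma$ belong to $|K_{j-1}|$, then $\gamma$ is contained in $|K_{j-1}|$.
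\end{lemma}
\begin{proof}
Suppose not. After restricting $\gamma$, we may assume that it is defined on $[a,b]$ with $a<b$, maps $(a,b)$ into $O_j$ and has its endpoints in $A_j$. Then $\gamma$ is a nondegenerate Euclidean segment. Let $u$ be its unit direction. If $\sigma_j$ were an edge, $A_j$ would be a single point, so $k=\dim\sigma_j\ge2$.

Let $F\subseteq A_j$ be a facet of $\sigma_j$ containing $y=\gamma(b)$. Let $\nu$ be its outer unit normal in the affine hull of $\sigma_j$, and let $\theta\in[0,\pi/2)$ be the angle between $u$ and $\nu$. For small $\tau>0$, the part of $\gamma$ from $x=y-\tau u$ to $y$ is a geodesic, so $d(x,y)=4^j\tau$. As $\sigma_j$ is regular, the orthogonal projection $x'$ of $x$ onto the affine hull of $F$ belongs to $F$. We have $w\le4^j$ on $\sigma_j$ and $w\le4^{j-1}$ on $F$. Comparison with the broken line from $x$ through $x'$ to $y$ gives
\[4^j\tau\le4^j\tau\cos\theta+4^{j-1}\tau\sin\theta.\]
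Thus $\tan(\theta/2)\le1/4$, and so $\theta\le1/2<\pi/6$.

The same argument at $\gamma(a)$ gives a facet whose outer unit normal $\nu'$ makes an angle less than $\pi/6$ with $-u$. The angle between $\nu$ and $\nu'$ is then greater than $2\pi/3$. But two outer unit normals of a regular $k$-simplex either coincide or have inner product $-1/k\ge-1/2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm-metric}
If $K$ is geometrically simply connected, then every local geodesic of $(|K|,d)$ has length less than $4^{q+1}$.
\end{theorem}
\begin{proof}
Let $\lambda_j$ be the supremum of the lengths of the local geodesics contained in $|K_j|$, so $\lambda_0=0$. If $\gamma$ is such a local geodesic and $j\ge1$, then by Lemma \ref{lem-snell} the set $\gamma^{-1}(|K_{j-1}|)$ is empty or a closed interval. The rest of $\gamma$ consists of at most two Euclidean segments in $O_j$. Hence $\lambda_j\le\lambda_{j-1}+2\sqrt2\cdot4^j$, and $\lambda_q\le\frac{8\sqrt2}{3}\,4^q<4^{q+1}$.
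\end{proof}

To apply this to manifolds we need the following theorem of Gallais \cite{Gal}; see also Benedetti \cite{Ben}. It is usually stated in terms of discrete Morse functions, and the translation into filtrations is \cite[Theorem 11.2]{Koz}.

\begin{theorem}\label{thm-gallais}
Suppose that a closed orientable smooth manifold has a Morse function with $c_i$ critical points of index $i$. Then it has a triangulation which is built from the empty complex by elementary expansions and additions of single simplices, exactly $c_i$ of these single simplices having dimension $i$.
\end{theorem}

\begin{proposition}\label{prop-manifold}
Let $X$ be a simply connected closed smooth manifold of dimension $n$. If $n=4$, assume that its intersection form is odd or that $b_2(X)\ge\frac{11}{8}|\operatorname{sign}(X)|$. Then $X$ is homeomorphic to a geometrically simply connected complex.
\end{proposition}
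\begin{proof}
We may assume that $n\ge2$. By Theorem \ref{thm-gallais}, it suffices to find, on a smooth manifold homeomorphic to $X$, a Morse function with $c_0=1$ and $c_1=0$. For $n=2$ and $n=3$ the manifold is a sphere, in the second case by Perelman's theorem \cite{MT}. For $n\ge5$, remove an open ball from $X$. By \cite[Theorem 8.1]{Mil}, the resulting cobordism starting from $S^{n-1}$ has a Morse function without critical points of index $0$ or $1$. Extend it over the ball with a single minimum.

For $n=4$, the classification of indefinite forms and the theorems of Rokhlin, Donaldson and Freedman show that, under our assumption, $X$ is homeomorphic to $S^4$ or to a connected sum of copies of $\mathbb{C}P^2$, $S^2\times S^2$ and the $K3$ surface, with suitable orientations. These manifolds have handle decompositions with one $0$-handle and no $1$-handles. For both facts see \cite[Sections 1.2 and 8.3]{GS}.
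\end{proof}

\begin{proposition}\label{prop-homotopy}
Every simply connected finite simplicial complex is homotopy equivalent to a geometrically simply connected one.
\end{proposition}
\begin{proof}
Such a complex is homotopy equivalent to a finite CW complex with one $0$-cell and no $1$-cells \cite[Proposition 4C.1]{Hat}. By induction on the number of cells and simplicial approximation, it is enough to prove the following. If $L$ is geometrically simply connected, $\Sigma$ is a triangulated $(k-1)$-sphere disjoint from $L$ with $k\ge2$, and $f:\Sigma\to L$ is simplicial, then $|L|\cup_f e^k$ is homotopy equivalent to a geometrically simply connected complex.

View simplices as sets of vertices. Let $Z$ consist of $L$ and all faces of the simplices $\alpha\cup f(\alpha)$, $\alpha\in\Sigma$. For a vertex $a$ of $\Sigma$, the simplices of $Z$ containing $a$ fall into pairs $\beta$, $\beta\cup\{f(a)\}$ with $f(a)\notin\beta$. Removing these pairs in order of decreasing dimension, for one vertex $a$ after another, reduces $Z$ to $L$. So $Z$ arises from $L$ by elementary expansions. Moreover, the inclusion of $|\Sigma|$ in $|Z|$ is linearly homotopic to $f$.

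Let $L'$ be the union of $Z$ and the cone over $\Sigma$ with a new vertex $c$. Then $|L'|$ is homotopy equivalent to $|L|\cup_f e^k$. To build $L'$ from $Z$, first add $c$ together with one edge $ca_0$. Since $\Sigma$ is connected, we can grow a spanning tree of $\Sigma$ from $a_0$. Whenever the tree reaches a new vertex $b$ along an edge $ab$, add the edge $cb$ together with the triangle $cab$. All these steps are elementary expansions. The simplices still missing have dimension at least $2$, and we add them one by one in order of increasing dimension.
\end{proof}

\section{Fixed point property and stable sets}\label{sec-fpp}
In this section $(X,d)$ is a proper geodesic space. A {\it multivalued mapping} $T$ assigns to each $x\in X$ a nonempty closed set $Tx\subseteq X$, possibly unbounded. It is {\it nonexpansive} if the Hausdorff distance between $Tx$ and $Tx'$ is at most $d(x,x')$ for all $x,x'\in X$. A {\it fixed point} of $T$ is a point $x$ with $x\in Tx$. We say that $X$ has the {\it multivalued fixed point property} if every multivalued nonexpansive mapping has a fixed point.

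\begin{definition}
A nonempty set $R\subseteq X\times X$ is {\it stable} if for all $(x,y)\in R$ and $x'\in X$ there exists $y'\in X$ with $d(y,y')\le d(x,x')$ and $(x',y')\in R$. We put $\gap R=\inf\{d(x,y):(x,y)\in R\}$. The {\it escape function} of $X$ is
\[v(x,y)=\sup\{\gap R: R\text{ is stable and }(x,y)\in R\}.\]
\end{definition}

One should think of $x$ as the lion, of $y$ as the man and of $y'$ as the man's reply to the move $x'$. Since $X\times X$ is stable, $0\le v\le d$. By properness, a multivalued mapping is nonexpansive if and only if its graph is stable. A long move can be divided along a geodesic, so it suffices to check stability for $d(x,x')$ at most some fixed positive number.

The next result links this section with the previous one. Its proof is a variant of the arguments in \cite[Proposition 16]{ABG} and \cite[Theorem 4.2]{LNP}, which extract long local geodesics from a successful escape.

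\begin{proposition}\label{prop-fpp}
A compact geodesic space in which the lengths of all local geodesics are bounded by one constant has the multivalued fixed point property.
\end{proposition}
\begin{proof}
Suppose that $T$ is nonexpansive and has no fixed point. The continuous function $\dist(x,Tx)$ attains a minimum $\delta>0$ at some $z_0$. Take $z_2\in Tz_0$ with $d(z_0,z_2)=\delta$, and a midpoint $z_1$ of $z_0$ and $z_2$. We extend these points to a sequence such that, for all $i\ge0$,
\[z_{i+2}\in Tz_i,\qquad d(z_i,z_{i+1})=d(z_{i+1},z_{i+2})=\delta/2,\qquad d(z_i,z_{i+2})=\delta.\]
If this holds for $i$, choose $z_{i+3}\in Tz_{i+1}$ with $d(z_{i+2},z_{i+3})\le\delta/2$. Since $d(z_{i+1},z_{i+3})\ge\delta$, it holds for $i+1$. Joining consecutive points by geodesics now gives local geodesics of arbitrarily large length.
\end{proof}

The escape function need not be symmetric and may vanish off the diagonal, but otherwise it behaves like a metric.

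\begin{lemma}\label{lem-v}
Let $x,y,z\in X$.
\begin{itemize}
\item[(a)] The function $v$ is $1$-Lipschitz in each variable.
\item[(b)] For every $x'$ there is $y'$ with $d(y,y')\le d(x,x')$ and $v(x',y')\ge v(x,y)$.
\item[(c)] For every $y'$ there is $x'$ with $d(x,x')\le d(y,y')$ and $v(x',y')\le v(x,y)$.
\item[(d)] $v(x,z)\le v(x,y)+v(y,z)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $R$ and $S$ are stable, then so is
\[RS=\{(p,p'):(p,q)\in R\text{ and }(q,p')\in S\text{ for some }q\}.\]
For $r\ge0$ the set $N_r=\{(p,q):d(p,q)\le r\}$ is stable too: when $p$ moves to $p'$, move $q$ along a geodesic towards $p'$ by $\min\{d(p,p'),d(q,p')\}$.

(a) Let $R$ be a stable set containing $(x,y)$, and let $r=d(x,x')$ and $t=d(y,y')$. Then $N_rRN_t$ is stable, contains $(x',y')$ and has gap at least $\gap R-r-t$. Hence $v(x',y')\ge v(x,y)-r-t$.

(b) For every stable $R$ containing $(x,y)$ there is $y'\in\cB(y,d(x,x'))$ with $v(x',y')\ge\gap R$. So a point where $v(x',\cdot)$ attains its maximum on this compact ball has the required property.

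(c) Let $\delta=d(y,y')$ and $c=\min\{v(x',y'):x'\in\cB(x,\delta)\}$. We must show that $v(x,y)\ge c$, and we may assume $c>0$. Every point of $\cB(x,\delta)$ is at distance at least $c$ from $y'$. As $X$ is geodesic, this gives $d(x,y')\ge\delta+c$. Let $\gamma:[0,\delta]\to X$ be a geodesic from $y$ to $y'$ and set
\[R=\{(p,\gamma(t)):0\le t\le\delta,\ d(x,p)\le t\}\cup\{(p,q):v(p,q)\ge c\}.\]
Then $(x,y)\in R$. On the first part of $R$ we have $d(p,\gamma(t))\ge d(x,y')-t-(\delta-t)\ge c$, so $\gap R\ge c$.

It remains to see that $R$ is stable. For pairs in the second part this is (b). Let $(p,\gamma(t))$ belong to the first part, let $p'\in X$ and put $r=d(p,p')$. If $t+r\le\delta$, the reply is $\gamma(t+r)$. Otherwise let $p''$ be the point at distance $\delta-t$ from $p$ on a geodesic from $p$ to $p'$. Then $p''\in\cB(x,\delta)$, so $v(p'',y')\ge c$. By (b) there is $q$ with $v(p',q)\ge c$ and $d(y',q)\le r-(\delta-t)$. Thus $d(\gamma(t),q)\le r$, and $q$ is the reply.

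(d) Let $a=v(x,z)$ and $b=v(y,z)$. By (b) and (c), the sets
\[R=\{(p,q):v(p,q)\ge a\}\quad\text{and}\quad S=\{(q,p'):v(p',q)\le b\}\]
are stable. We have $(x,y)\in RS$, and $\gap(RS)\ge a-b$ by (a). Hence $v(x,y)\ge a-b$.
\end{proof}

\begin{theorem}\label{thm-fpp}
A proper geodesic space has the multivalued fixed point property if and only if its escape function vanishes identically. In this case the space is compact.
\end{theorem}
\begin{proof}
If $v$ takes a value $a>0$, then by Lemma \ref{lem-v}(a) and (b) the formula $Tx=\{y:v(x,y)\ge a\}$ defines a multivalued nonexpansive mapping. It has no fixed point since $v(x,x)=0$.

Suppose that $v\equiv0$. If $X$ were not compact, it would contain a geodesic ray $\gamma:[0,\infty)\to X$ by the Arzel\`a--Ascoli theorem. The mapping $x\mapsto\gamma(d(\gamma(0),x)+1)$, used in \cite{LNP}, is nonexpansive and moves each point by at least $1$. Its graph would be a stable set with positive gap. So $X$ is compact. If a multivalued nonexpansive mapping $T$ had no fixed point, its graph would have gap $\min_x\dist(x,Tx)>0$, which is again impossible.
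\end{proof}

\section{The Lion-Man game and simple connectivity}\label{sec-game}
We use the rules and the notation from the introduction. Each player knows all previous moves. The lion of \cite{ABG,LNP} follows one particular strategy, called {\it simple pursuit}: he jumps by $\min\{D,d(L_i,M_i)\}$ along a geodesic towards $M_i$. For this strategy the sequence $(d(L_{i+1},M_i))$ is nonincreasing, so our winning condition agrees with the condition $d(L_{i+1},M_i)\to0$ used in \cite{LNP}.

\begin{theorem}\label{thm-game}
The lion can always win in a proper geodesic space $X$ if and only if $v\equiv0$. In this case, for all $D,\eps>0$ there is an integer $k$ such that, from any starting points, the lion can force $d(L_{i+1},M_i)<\eps$ for some $i\le k$.
\end{theorem}
\begin{proof}
Suppose that $v(L_0,M_0)=a>0$ and take $D=a/2$. By Lemma \ref{lem-v}(b), the man can keep $v(L_i,M_i)\ge a$ for all $i$. Then $d(L_{i+1},M_i)\ge a/2$, and the lion loses.

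Suppose now that $v\equiv0$, so that $X$ is compact by Theorem \ref{thm-fpp}. Fix $D,\eps>0$. Let $E_0=\{(x,y):d(x,y)\ge\eps\}$ and
\[E_{j+1}=\{(x,y)\in E_0:\cB(x,D)\times\{z\}\subseteq E_j\text{ for some }z\in\cB(y,D)\}.\]
These sets decrease. They are closed by induction, because $X$ is compact and, when $x_m\to x$, each point of $\cB(x,D)$ is a limit of points of $\cB(x_m,D)$.

We claim that $E=\bigcap_jE_j$ is empty. Suppose not. Let $R$ be the set of all $(p,q)$ for which there exist $t\in[0,D]$ and $z\in X$ with
\begin{equation}\label{eq-R}
d(q,z)\le t\quad\text{and}\quad\cB(p,t)\times\{z\}\subseteq E.
\end{equation}
By compactness, every pair in $E$ satisfies \eqref{eq-R} with $t=D$. Also, \eqref{eq-R} implies $d(p,z)\ge t+\eps$, so $\gap R\ge\eps$.

Let $p$ move to $p'$ and put $r=d(p,p')$. If $r\le t$, move $q$ towards $z$ by $\min\{r,d(q,z)\}$. The new pair satisfies \eqref{eq-R} with $t-r$ and the same $z$. If $r>t$, first move $p$ by $t$ along a geodesic towards $p'$, and move $q$ to $z$. This gives a pair in $E$, from which we continue with $t=D$. After finitely many repetitions we obtain a reply within distance $r$ of $q$. So $R$ is stable, which contradicts $v\equiv0$ and proves the claim.

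Thus $E_k=\emptyset$ for some $k$. The lion makes any first move, and then $(L_1,M_0)\notin E_k$. Whenever $(L_{i+1},M_i)\in E_0\setminus E_{j+1}$, he can answer any move $M_{i+1}$ so that $(L_{i+2},M_{i+1})\notin E_j$. Hence he achieves $(L_{i+1},M_i)\notin E_0$ for some $i\le k$. Doing this successively for $\eps=1,1/2,1/3,\dots$, he wins.
\end{proof}

In the setting of \cite[Theorem 1.1]{LNP}, simple pursuit always wins if the domain is compact. If it is not compact, Theorems \ref{thm-fpp} and \ref{thm-game} show that no strategy always wins. So nothing changes there when the lion is given a choice. In general, however, Theorem \ref{main1} would be false for simple pursuit.

\begin{example}\label{ex-hemisphere}
Let $X$ be a closed hemisphere of the round unit sphere $S^2$. For small $D$, the man escapes simple pursuit if both players start on the equator at distance $2D$ and he runs along it.

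On the other hand, for $t\in(0,1)$ let $h_t(r,\varphi)=(tr,\varphi)$ in polar coordinates about the pole. This mapping is a strict contraction, since $t<1$ and $\sup_{0<r\le\pi/2}\sin(tr)/\sin r<1$. If $T$ is multivalued nonexpansive, Nadler's theorem \cite{Nad} gives $x_t\in T(h_t(x_t))$. Any limit point of $x_t$ as $t\to1$ is a fixed point of $T$. Therefore the lion can always win in $X$.
\end{example}

We come to the topological obstruction. In a covering space the man faces a whole orbit of lions. The proof finds a set on which he can stay and on which at most one of them threatens him at a time.

\begin{theorem}\label{thm-cover}
If the lion can always win in a proper geodesic space $X$, then every connected regular covering of $X$ is trivial.
\end{theorem}
\begin{proof}
By Theorems \ref{thm-fpp} and \ref{thm-game}, $X$ is compact and has no stable set with positive gap. Suppose that $\pi:Y\to X$ is a connected regular covering with deck group $G\ne\{1\}$. With the lifted length metric, also denoted by $d$, the space $Y$ is proper and geodesic (see \cite[Chapter I.3]{BH}). The group $G$ acts by isometries with compact quotient, and
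\[d(\pi(x),\pi(y))=\min_{g\in G}d(gx,y).\]
All sufficiently small balls of $X$ are evenly covered, so there is $s>0$ with $d(x,gx)\ge s$ for all $x\in Y$ and $g\ne1$.

From now on $v$ denotes the escape function of $Y$. Clearly $v(gx,gy)=v(x,y)$. The graph of each $g\in G$ is stable, so
\begin{equation}\label{eq-deck}
v(x,gx)\ge s\quad\text{for all }x\in Y\text{ and }g\ne1.
\end{equation}
Let $U(y)=\{x\in Y:v(x,y)=0\}$. We regard its points as those which dominate $y$. By Lemma \ref{lem-v}, $U$ is a multivalued nonexpansive mapping, $y\in U(y)$, and $x\in U(y)$ implies $U(x)\subseteq U(y)$.

\smallskip
{\it Step 1. There is $b$ such that $U(y)\subseteq\cB(y,b)$ for all $y\in Y$.}

Take $k$ from Theorem \ref{thm-game} for the game in $X$ with $D=\eps=s/2$. Given $x_0\in U(y_0)$, let the lion start at $\pi(y_0)$ and use the corresponding strategy, and let the man start at $\pi(x_0)$. Lift each move of the lion to a point $y_{i+1}$ with $d(y_i,y_{i+1})\le D$. The man picks $x_{i+1}\in U(y_{i+1})$ with $d(x_i,x_{i+1})\le D$ and jumps to $\pi(x_{i+1})$.

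For some $i\le k$ we get $d(\pi(y_{i+1}),\pi(x_i))<s/2$, and hence $d(gy_i,x_i)<s$ for some $g\in G$. Then
\[v(gy_i,y_i)\le v(gy_i,x_i)+v(x_i,y_i)<s,\]
so $g=1$ by \eqref{eq-deck}. It follows that $d(x_0,y_0)\le2kD+s$, and we take $b=2kD+s$.

\smallskip
{\it Step 2. The set $C=\{y\in Y:U(x)=U(y)\text{ for all }x\in U(y)\}$ is closed, is $G$-invariant and meets every $U(y)$. Moreover, $U(y)\subseteq C$ for $y\in C$.}

The invariance and the last assertion follow from the definition. Fix $y$ and order the sets $U(x)$, $x\in U(y)$, by inclusion. They are compact by Step 1. So the members of a chain have a common point $z$, and $U(z)$ is a lower bound for the chain. By Zorn's lemma there is a minimal $U(x)$, and then $x\in C\cap U(y)$.

To see that $C$ is closed, note that $y\in C$ if and only if $v(y,x)=0$ for all $x\in U(y)$. Let $y_m\in C$ converge to $y$ and let $x\in U(y)$. Since $U$ is nonexpansive, there are $x_m\in U(y_m)$ converging to $x$. Hence $v(y,x)=\lim_m v(y_m,x_m)=0$.

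\smallskip
{\it Step 3. If $y\in C$ and $x,x'\in Y$, then there is $y'\in C$ with $d(y,y')\le d(x,x')$ and $v(x',y')\ge v(x,y)$.}

Put $\delta=d(x,x')$. By Lemma \ref{lem-v}(b), there is $y_1\in\cB(y,\delta)$ with $v(x',y_1)\ge v(x,y)$. Choose $y_2\in C\cap U(y_1)$. Since $U$ is nonexpansive, there is $y_3\in U(y)$ with $d(y_2,y_3)\le\delta$. As $y\in C$, we have $y\in U(y)=U(y_3)$. Using nonexpansivity once more, we find $y'\in U(y_2)$ with $d(y,y')\le\delta$. Now $U(y_2)\subseteq C\cap U(y_1)$, so $y'\in C$ and
\[v(x,y)\le v(x',y_1)\le v(x',y')+v(y',y_1)=v(x',y').\]

\smallskip
{\it Step 4. The function $\rho(x,y)=\dist(x,U(y))$ satisfies}
\begin{equation}\label{eq-one}
\rho(x,y)+\rho(gx,y)\ge s\quad\text{for all }x\in Y,\ y\in C\text{ and }g\ne1.
\end{equation}

Let $p,q\in U(y)$. Then $q\in U(y)=U(p)$, so $v(gq,gp)=v(q,p)=0$. By \eqref{eq-deck},
\[s\le v(p,gp)\le v(p,gq)+v(gq,gp)\le d(p,gq)\le d(p,gx)+d(x,q).\]
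Taking the infimum over $p$ and $q$ gives \eqref{eq-one}.

\smallskip
{\it Step 5. The space $X$ has a stable set with positive gap.}

The function $\rho$ is $1$-Lipschitz in each variable, satisfies $\rho\le d$ and has the same zeros as $v$. Fix $y_*\in C$. By \eqref{eq-one}, $\rho(gy_*,y_*)\ge s$ for $g\ne1$. Since $Y$ is connected, there is $x_*$ with $\rho(x_*,y_*)=s/2$. Thus the set
\[P=\{(x,y)\in Y\times C:s/4\le\rho(x,y)\le s/2\}\]
is nonempty. It is closed and invariant under the diagonal action of $G$, and $d\le b+s/2$ on it. So $P/G$ is compact, and there is $\eta>0$ with $v\ge\eta$ on $P$. Define
\[R=\{(x,y)\in Y\times C: v(gx,y)\ge\eta\text{ for every }g\in G\text{ with }\rho(gx,y)\le s/2\}.\]
By the choice of $\eta$, to prove that a pair in $Y\times C$ belongs to $R$ we only need to consider those $g$ with $\rho(gx,y)<s/4$. In particular, $(x_*,y_*)\in R$ by \eqref{eq-one}.

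We show that $R$ is stable. Let $(x,y)\in R$ and $d(x,x')\le s/8$. If $\rho(gx,y)\ge s/2$ for all $g$, then $\rho(gx',y)\ge s/4$ for all $g$, so $(x',y)\in R$. Otherwise $\rho(hx,y)<s/2$ for some $h\in G$. Then $v(hx,y)\ge\eta$, and $\rho(gx,y)>s/2$ for all $g\ne h$ by \eqref{eq-one}. Step 3, applied to $hx$ and $hx'$, gives $y'\in C$ with $d(y,y')\le d(x,x')$ and $v(hx',y')\ge\eta$. For $g\ne h$ we have
\[\rho(gx',y')\ge s/2-s/8-s/8=s/4.\]
Hence $(x',y')\in R$.

Every move in $X$ lifts to a move of the same length in $Y$, and $\pi$ is nonexpansive. So the image of $R$ in $X\times X$ is stable. For $(x,y)\in R$ and $g\in G$ we have
\[d(gx,y)\ge\max\{v(gx,y),\rho(gx,y)\}\ge\min\{\eta,s/2\}.\]
The image of $R$ therefore has positive gap. This contradicts the first sentence of the proof.
\end{proof}

Theorem \ref{main1} follows from Theorems \ref{thm-fpp}, \ref{thm-game} and \ref{thm-cover}. For its last assertion, apply Theorem \ref{thm-cover} to the universal covering.

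In Theorem \ref{main2}, (i) implies (ii) by Proposition \ref{prop-manifold} and Theorem \ref{thm-metric}. Next, (ii) implies (iii) by Proposition \ref{prop-fpp}. Finally, (iii) implies (iv) and (iv) implies (i) by Theorem \ref{main1}. The statement about finite complexes is obtained in the same way, using Proposition \ref{prop-homotopy} for the first implication. The four-dimensional case of Proposition \ref{prop-manifold} gives in addition the following.

\begin{corollary}\label{cor-four}
The equivalences in Theorem \ref{main2} also hold for closed connected oriented smooth $4$-manifolds whose intersection form is odd or which satisfy $b_2\ge\frac{11}{8}|\operatorname{sign}|$.
\end{corollary}

Thus a closed smooth manifold for which these equivalences fail would have to be a counterexample to the $11/8$ conjecture.

Without convexity, the success of the lion and the fixed point property for continuous mappings are independent. Every continuous self-mapping of $\R P^2$ has a fixed point, yet for every geodesic metric on $\R P^2$ the man escapes, for suitable $D$ and starting points, whatever the lion does. The spheres $S^n$ with $n\ge2$ lack that fixed point property, yet they carry geodesic metrics in which the lion can always win.

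We end with two questions that our proofs do not settle. The winning strategies in Theorem \ref{main2} come from Theorem \ref{thm-game}, and we do not know whether the metrics can be chosen so that simple pursuit always wins. We also do not know whether every simply connected compact polyhedron, for instance the dunce hat, itself carries a geodesic metric in which the lion can always win.

\begin{thebibliography}{99}
\bibitem{ABG} S. Alexander, R. Bishop, R. Ghrist, Total curvature and simple pursuit on domains of curvature bounded above, Geom. Dedicata 149 (2010); arXiv:0909.4113.
\bibitem{Bar} J. A. Barmak, Lion and man in non-metric spaces, arXiv:1703.01480.
\bibitem{Ben} B. Benedetti, Smoothing discrete Morse theory, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 16 (2016).
\bibitem{BLW} B. Bollob\'as, I. Leader, M. Walters, Lion and man -- can both win?, Israel J. Math. 189 (2012); arXiv:0909.2524.
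\bibitem{BH} M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, 1999.
\bibitem{Gal} \'E. Gallais, Combinatorial realization of the Thom--Smale complex via discrete Morse theory, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 9 (2010).
\bibitem{Geo} A. Georgakopoulos, Compact metric spaces with infinite cop number, arXiv:2309.03757.
\bibitem{GS} R. E. Gompf, A. I. Stipsicz, 4-Manifolds and Kirby Calculus, Amer. Math. Soc., 1999.
\bibitem{Gru} P. M. Gruber, A typical convex surface contains no closed geodesic!, J. Reine Angew. Math. 416 (1991).
\bibitem{Hat} A. Hatcher, Algebraic Topology, Cambridge Univ. Press, 2002.
\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, A uniform betweenness property in metric spaces and its role in the quantitative analysis of the ``Lion-Man'' game, arXiv:1806.04496.
\bibitem{Koz} D. Kozlov, Combinatorial Algebraic Topology, Springer, 2008.
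\bibitem{LNP} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, ``Lion-Man'' and the fixed point property, arXiv:1712.04005.
\bibitem{LNP2} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, Geodesic rays, the ``Lion-Man'' game, and the fixed point property, arXiv:1905.08334.
\bibitem{Mil} J. Milnor, Lectures on the $h$-Cobordism Theorem, Princeton Univ. Press, 1965.
\bibitem{MP} J. S. B. Mitchell, C. H. Papadimitriou, The weighted region problem: finding shortest paths through a weighted planar subdivision, J. ACM 38 (1991).
\bibitem{Moh} B. Mohar, The game of Cops and Robber on geodesic spaces, arXiv:2205.11633.
\bibitem{MT} J. Morgan, G. Tian, Ricci Flow and the Poincar\'e Conjecture, Amer. Math. Soc., 2007.
\bibitem{Nad} S. B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. 30 (1969).
\bibitem{NW} R. Nowakowski, P. Winkler, Vertex-to-vertex pursuit in a graph, Discrete Math. 43 (1983).
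\bibitem{Qui} A. Quilliot, Jeux et points fixes sur les graphes, Th\`ese de 3\`eme cycle, Universit\'e Paris VI, 1978.
\bibitem{Wal} J. W. Walker, Isotone relations and the fixed point property for posets, Discrete Math. 48 (1984).
\bibitem{Yuf1} O. Yufereva, Lion and man game in compact spaces, arXiv:1609.01897.
\bibitem{Yuf2} O. Yufereva, Lion and man game and fixed point free maps, Autom. Remote Control 79 (2018).
\end{thebibliography}

\end{document}
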